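# The Latency of Load-Balanced Collectives on Direct-Connect Topologies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many communication steps a direct-connect topology needs to run allgather or reduce-scatter at nearly its best bandwidth. We use the synchronous α-β model of Zhao et al., with equal links and divisible data. For a strongly connected $d$-regular digraph with $N$ nodes and diameter $D$, the worst case is governed by the *Moore gap* $\Delta=d^D/N$.

Every such topology comes within a factor $1+\varepsilon$ of its cut bound in $D+O(\Delta\,\varepsilon^{-1}\log\varepsilon^{-1})$ steps. On Moore-optimal topologies, the number of extra steps is thus independent of $N$. For fixed $d\ge2$, large $\Delta$ and small $\varepsilon$, we construct topologies that need $D+\Omega(\Delta\,\varepsilon^{-1}/\log\Delta)$ steps.

The construction also separates the two collectives exponentially. For fixed $d$ and $\varepsilon$, it gives topologies on which allgather is within $1+\varepsilon$ of optimal bandwidth in $O(\log N)$ steps, while reduce-scatter needs $\Omega(N/\log N)$ steps to come within a factor $d-\varepsilon$. On bidirectional topologies, again for fixed $d$ and $\varepsilon$, a number of steps polynomial in $D$ always suffices to come within $1+\varepsilon$ of the cut bound.

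## 1 Introduction

A collective on a direct-connect network pays for each communication step and for the busiest link in each step. Shortest paths keep the first cost low. Keeping the second low requires balanced traffic, which may force detours.

Zhao et al. [1] address this tension with expansion techniques and breadth-first-broadcast (BFB) schedules. BFB finishes in $D$ steps and is bandwidth optimal on several symmetric families. Elsewhere it can lose a constant factor: on Kautz graphs of degree two, the best BFB schedule tends to $4/3$ of the optimum. Pipelined tree packings [2, 3] approach the best bandwidth of any topology, but their general guarantee is $O(N/\varepsilon)$ steps for a factor $1+\varepsilon$.

We ask: *how many steps beyond the diameter does load balancing cost, and does a good allgather imply a good reduce-scatter?* The second question is specific to the unidirectional topologies of [1]. There it is answered positively for *reverse-symmetric* topologies, which are those isomorphic to their transpose.

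Our contributions are as follows.

1. We give a **seed-and-relay schedule** for every strongly connected regular topology. It comes within $1+\varepsilon$ of the cut bound with $O(\Delta\,\varepsilon^{-1}\log\varepsilon^{-1})$ extra steps (Theorem 3, Corollary 4). It needs no symmetry.
2. We give a **valve expansion** showing that, at fixed degree, this bound cannot be improved by more than a factor $O(\log\Delta\cdot\log\varepsilon^{-1})$ for large $\Delta$ and small $\varepsilon$ (Corollary 8).
3. We obtain an **exponential separation of allgather from reduce-scatter** at every fixed degree $d\ge2$ (Corollary 9). Reverse-symmetry therefore cannot be dropped, even approximately.
4. We prove a **polynomial bound for bidirectional topologies** at fixed $d$ and $\varepsilon$ (Theorem 12). The exponential cost thus requires one-way links.

Our guarantees concern near-optimal, rather than exactly optimal, bandwidth. The results are mathematical, and we have not tuned their constants.

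## 2 Background & Related Work

### 2.1 Schedule Generation

SCCL [4] synthesizes Pareto-optimal schedules for small topologies with an SMT solver. Zhao and Krishnamurthy [2] and ForestColl [3] attain the cut bound in the pipelined limit, using Edmonds' theorem [5]. They do not control tree depth, and [2] points to low-depth trees as a direction for progress. Yang [6] gives faster algorithms and covers more collectives, naming joint bandwidth and delay optimization as a next step. In this bandwidth-only theory, allgather and reduce-scatter have the same optimum on every Eulerian network [6, Corollary 3.3].

### 2.2 Low-Depth Tree Packing

Shallow link-disjoint trees are known for particular families, such as de Bruijn networks [7]. Ghaffari [8] approximates optimal multi-message broadcast within polylogarithmic factors. Such factors are too coarse at constant degree, where one pipelined shortest-path tree per source already loses only about a factor $d$.

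Ghaffari and Kuhn [9] construct $k$-edge-connected undirected graphs of logarithmic diameter in which all but $O(\log N)$ trees of any edge-disjoint packing have diameter $\Omega(N/k)$. This is the closest precursor of our lower bound, but it needs connectivity growing with $N$. Ours applies at degree two.

Chuzhoy, Parter and Tan [10] add each edge of a BFS tree to a connected spanning subgraph with probability $p$, obtaining diameter $(101\ln N/p)^D$. Our Lemma 11 yields a correlated choice with depth $D^{O(1/p)}\log N$. They also ask for edge-disjoint trees of depth polynomial in $D$ at constant connectivity. Our result is a fractional, bounded-degree counterpart and does not settle that question.

We borrow several general ideas. Cutting at a shifted residue of the depth is Baker's layering [11]. Repairing a deep tree with shortest paths underlies shallow-light trees [12], and merging terminals in rounds appears in [13]. Our valve uses trees with disjoint interiors, as in the two-tree algorithm [14].

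## 3 Formal Model of Collective Communications

### 3.1 Communication Topology & Schedule

A **topology** $G=(V,E)$ is a strongly connected digraph on $N\ge2$ nodes, with all in-degrees and out-degrees equal to $d\ge2$. It is **bidirectional** if its links come in opposite pairs. We write $D$ for its diameter and call $\Delta=d^D/N$ its **Moore gap**.

Fewer than $2d^j$ nodes lie within distance $j$ of a given node, in either direction, so $\Delta>1/2$. The topology is **Moore optimal** if $N>1+d+\dots+d^{D-1}$, which implies $\Delta<d$.

Each node owns a divisible **shard**, whose size we take to be 1. A **schedule** specifies which chunks cross which links in each step. In an **allgather**, every element of $v$'s shard travels from $v$ to every other node $u$ along links used in strictly increasing steps. In a **reduce-scatter**, it travels in this way from every $u$ to $v$, with partial sums merged on the way.

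We allow repeated deliveries in an allgather, since removing them only lowers loads. Reversing an allgather on the transpose $G^T$ gives a reduce-scatter on $G$ of the same cost, and conversely [1].

### 3.2 Cost Model

The **total-hop latency** $T_L$ is the number of steps. If $\ell_t$ is the largest load of a link in step $t$, the **bandwidth runtime** is
$$T_B=\frac dN\sum_t\ell_t .$$
These are the costs of [1], measured in units of the hop latency $\alpha$ and of $M/B$ (total data size over node bandwidth). The optimum over all topologies is $T_B^*=(N-1)/N$. When schedules run concurrently or consecutively, their bandwidth runtimes at most add.

Let $c^+(U)$ count the links leaving $U$. In an allgather, every shard owned in a proper subset $U$ must leave $U$. This gives the **cut bound** [2]:
$$T_B\ge T_{\rm cut}:=\frac dN\max_{\emptyset\ne U\subsetneq V}\frac{|U|}{c^+(U)}\ge T_B^* .$$
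If $G$ is $d$-edge-connected, then $T_{\rm cut}=T_B^*$. By regularity, as many links enter any set as leave it. Hence $G$ and $G^T$ have the same $D$, $\Delta$ and $T_{\rm cut}$.

To **pipeline** a chunk down a tree of depth $H$ in $K$ parts, we launch one equal part per step and advance every part one level per step. This takes $H+K-1$ steps, and each link carries at most one part per step.

## 4 Overview of Our Approach

An optimal tree packing is balanced but may be deep. We cut its trees into shallow pieces and deliver data to the top of each piece along shortest paths. Varying the cutting depth preserves balance in every step. The remaining cost is the congestion of those shortest paths, which $\Delta$ controls (§5).

For the lower bound, we replace one node of a Kautz graph by a subgraph that can be filled quickly through $d$ links, but emptied quickly through only one (§6). Bidirectional links exclude this behavior because the fragments of a BFS tree can be traversed both ways (§7).

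| Topologies | Steps for $T_B\le(1+\varepsilon)T_{\rm cut}$ | Result |
|---|---|---|
| Moore optimal | $D+O(1)$ | Corollary 4 |
| All | $D+O(\Delta)$ | Corollary 4 |
| Worst case with Moore gap at most $\Delta$ | $D+\Omega(\Delta/\log\Delta)$ | Corollary 8 |
| Bidirectional expanders | $O(\log N)$ | Theorem 5 |
| All bidirectional | polynomial in $D$ | Theorem 12 |

**Table 1: Summary for fixed $d$ and fixed small $\varepsilon$.** All proofs are in Appendix A.

## 5 Seed-and-Relay Schedule

### 5.1 Relay Phase

A **tree packing** is a finite weighted family of spanning out-trees in which the weights at each root sum to 1. Its **load** $\Lambda$ is the largest total weight of trees sharing a link.

**Intuition:** Cut a tree at every $K$-th level and run all its pieces simultaneously. If we use all $K$ offsets on equal shares of the data, each tree link carries the same amount in every step. No time is lost filling or draining a pipeline.

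**Definition 1 (Seed-and-Relay Schedule).** Fix a tree packing and an integer $K\ge1$. For each tree $F$ of weight $w_F$ and each $\theta\in\{0,\dots,K-1\}$, allocate a separate chunk $(F,\theta)$ of size $w_F/K$ in the shard of $F$'s root. The *level* of node $u$ for this chunk is $(\operatorname{depth}_F(u)-\theta)\bmod K$. Nodes of level 0 are its *seeds*.

1. **Seeding.** Deliver each chunk to its seeds.
2. **Relay.** In step $i=1,\dots,K-1$, each non-root node of level $i$ receives the chunk from its parent in $F$.

**Lemma 1.** *Each node is a seed for exactly $1/K$ of each shard. After seeding, the relay phase completes the allgather in $K-1$ steps, with bandwidth runtime at most $(1-1/K)\,d\Lambda/N$.*

### 5.2 Seeding Phase

We seed by a breadth-first broadcast that omits every branch containing no seed. Its cost is bounded by the decreasing function
$$\varphi(x)=\frac{12+2\max\{0,\log_dx\}}{x}.$$

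**Lemma 2.** *Let $G'$ be a subgraph of $G$ with diameter at most $D'$. Suppose each node of $G'$ requests at most $1/K$ of each shard owned in $G'$. All requests can be served in $D'$ steps with bandwidth runtime at most $\varphi(KN/d^{D'})$.*

### 5.3 Performance

**Theorem 3.** *For every topology and integer $K\ge1$, there are allgather and reduce-scatter schedules with*
$$T_L\le D+K-1,\qquad T_B\le(1-1/K)\,T_{\rm cut}+\varphi(K/\Delta).$$
*They use at most $dK$ equal chunks per shard and can be computed in time polynomial in $N$, $d$ and $K$.*

**Corollary 4.** *For $0<\varepsilon\le1/2$, every topology achieves $T_B\le(1+\varepsilon)T_{\rm cut}$ for both collectives in $D+O(\Delta\,\varepsilon^{-1}\log\varepsilon^{-1})$ steps. In particular, every Moore-optimal $d$-edge-connected topology achieves $(1+\varepsilon)T_B^*$ in $D+O(d\,\varepsilon^{-1}\log\varepsilon^{-1})$ steps.*

This applies directly to the line graph expansion $L(G)$ of [1]. That expansion multiplies $N$ by $d$ and adds at most one to $D$, so it does not increase $\Delta$. It also preserves $d$-edge-connectivity. Indeed, deleting fewer than $d$ nodes of $L(G)$ then leaves the line graph of a strongly connected digraph, so $L(G)$ is even $d$-connected.

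For any $d$-edge-connected base, the bandwidth loss of repeated line graph expansion can therefore be reduced to $\varepsilon$. The number of extra steps does not depend on how often the base is expanded.

When $\Delta$ is large, good all-to-all performance can take its place.

**Theorem 5.** *Suppose that a schedule with $T_0$ steps and bandwidth runtime $\tau$ sends a separate message of size 1 between every ordered pair of nodes. Then, for every integer $K\ge1$, both collectives achieve $T_L\le T_0+K-1$ and $T_B\le T_{\rm cut}+\tau/K$. In particular, for $0<\varepsilon\le1$, a bidirectional topology with normalized spectral gap $\gamma$ achieves $(1+\varepsilon)T_{\rm cut}$ in $O(\gamma^{-1}\varepsilon^{-1}\log N)$ steps.*

## 6 Valve Expansion

In this section and its proofs, $d\ge2$ is fixed, and implicit constants depend only on $d$.

### 6.1 Topology

**Intuition:** We arrange $d$ out-trees and $d$ in-trees along a line so that all tree links point left. Every rightward link is short. The $d$ entrances and $d-1$ of the exits are at the right end, and the remaining exit is at the left end. Data at the left end must use that one exit or cross the whole line in small hops.

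Fix $h\ge2$. Call a word $x$ over $\{0,\dots,d-1\}$ *stopping* if its length plus its number of trailing zeros is at least $h$. Let $\mathcal T$ be the tree of words with no stopping proper prefix. Its leaves are its stopping words, and each other word $x$ has the $d$ children $xa$. Its height is at most $h$. The stopping rule places a shallow leaf below every word, which will keep the diameter small.

Let $m=|\mathcal T|$. Number the words from 1 to $m$ in preorder and also in postorder, visiting children in the same order both times.

**Definition 2 (Valve).** The valve $X$ has nodes $P_i(x)$ and $Q_i(x)$ for $0\le i<d$ and $x\in\mathcal T$. The *position* of $P_i(x)$ is the postorder number of $x$, and that of $Q_i(x)$ is the preorder number. Write $P_i[p]$ and $Q_i[p]$ for the nodes at position $p$. Thus the empty word corresponds to $P_i[m]$ and $Q_i[1]$. The links, with their colors, are:

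| Type | Link | Condition | Color |
|---|---|---|---|
| 1 | $P_i(x)\to P_i(xa)$ | $x$ not a leaf | $i$ |
| 2 | $P_i(y)\to Q_j(y)$ | $y$ a leaf, all $i,j$ | $i$ |
| 3 | $Q_i(xa)\to Q_i(x)$ | $x$ not a leaf | $a$ |
| 4 | $Q_i[p]\to P_j[p]$ | $j\notin\{0,i\}$, $1\le p\le m$ | $i$ |
| 5 | $Q_i[\max(p-1,1)]\to P_0[p]$ | $i\ne0$, $1\le p\le m$ | $i$ |

*Entrance* $i$ is an external link of color $i$ into $P_i[m]$. *Exit* 0, the *fast exit*, leaves $Q_0[1]$. Each exit $i\ne0$, a *slow exit*, leaves $Q_i[m]$.

**Lemma 6.** *Counting entrances and exits, every valve node has in-degree and out-degree $d$. The valve has no loops or parallel links, and $|X|<4d^{h+1}$. Moreover:*

1. *For each color $c$, the internal links of color $c$ form a spanning out-tree of $X$, rooted at $P_c[m]$, of depth at most $2h+2$.*
2. *Within $X$, every node is at distance at most $h+3$ from $P_0[m]$ and at most $h+4$ to $Q_0[1]$.*
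3. *Every walk in $X$ from position 1 to position $m$ has at least $\lambda:=\lceil(m-1)/h\rceil\ge d^{h-1}/(2h)$ links.*

Let $W$ be the Kautz graph on the words of length $n$ over $\{0,\dots,d\}$ with no two equal consecutive letters. A link deletes the first letter of a word and appends a letter. Since $W=L^{n-1}(K_{d+1})$, it is $d$-edge-connected. The nodes $z=0101\ldots$ and $z'=1010\ldots$ are linked in both directions.

**Definition 3 (Valve Expanded Topology).** For $n\ge h+3$, obtain $G_{n,h}$ by replacing $z$ with $X$. The links into $z$ become the entrances, and the links out of $z$ become the exits. Entrance 0 comes from $z'$, and the fast exit goes to $z'$.

### 6.2 Performance

**Theorem 7.** *For $h\ge2$ and $n\ge h+3$, the topology $G_{n,h}$ is simple, $d$-regular and $d$-edge-connected. It has $d^n\le N<3d^n$ and $D\le n+h+6$, so $\Delta\le d^{h+6}$.*

*(a) For every integer $K\ge h$, it has an allgather with*
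$$T_L\le n+6K,\qquad T_B\le1+O\!\left(\frac{h+\log K}{K}+d^{h-n}\right).$$

*(b) For every integer $k\ge1$, each reduce-scatter with $T_L\le n+k$ has*
$$T_B\ge\frac{1-\eta}{1-(1-1/d)/q},\qquad\text{where } q=\left\lceil\frac{2k}{\lambda}\right\rceil,\quad\eta=4d^{h+1-n}+2d^{-k}.$$

Let $\kappa(\Delta,\varepsilon)$ be the least $k$ such that every $d$-regular topology with Moore gap at most $\Delta$ achieves $T_B\le(1+\varepsilon)T_{\rm cut}$ in $D+k$ steps. By transposition, $\kappa$ is the same for both collectives.

**Corollary 8.** *For $0<\varepsilon\le1/10$ and all $\Delta$ above a constant depending on $d$,*
$$\Omega\!\left(\frac{\Delta}{\varepsilon\log\Delta}\right)\le\kappa(\Delta,\varepsilon)\le O\!\left(\frac{\Delta}{\varepsilon}\log\frac1\varepsilon\right).$$

**Corollary 9.** *For each $0<\varepsilon<1$ and infinitely many $N$, there is a simple $d$-regular topology on $N$ nodes on which:*

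- *some allgather has $T_B\le(1+\varepsilon)T_B^*$ and $T_L=O(\varepsilon^{-1}\log N)$;*
- *every reduce-scatter with $T_B\le(d-\varepsilon)T_B^*$ has $T_L=\Omega(\varepsilon N/\log N)$.*

For fixed $\varepsilon$, this latency is within a factor $O(\log N)$ of the worst possible, because pipelining an optimal packing takes $O(N/\varepsilon)$ steps. The factor $d$ cannot be increased either:

**Proposition 10.** *For every topology and integer $K\ge1$, both collectives achieve $T_L\le D+K-1$ and $T_B\le d\,\bigl(1+(2+\log_d\Delta)/K\bigr)$.*

## 7 Bidirectional Topologies

**Intuition:** By duality, it suffices to make a tree shallow at little extra cost under arbitrary link weights. Deleting the $s$ heaviest edges breaks a BFS tree into at most $s+1$ fragments of diameter at most $2D$. Shortcuts through these fragments use $O(sD)$ edges, which we charge to the edges ranked just after the first $s$. Widely separated values of $s$ charge disjoint ranges of ranks.

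**Lemma 11.** *Let $G$ be bidirectional, let $F$ be a spanning out-tree with root $r$, and let $q\ge1$ be an integer. For any nonnegative link weights $y$, there is a spanning out-tree $F'$ with root $r$, weight $y(F')\le y(F)+y(E)/q$, and depth at most*
$$H:=(4D+1)^{q+1}\lceil2+\log_2N\rceil .$$

**Theorem 12.** *For every bidirectional topology and integer $q\ge1$, both collectives achieve*
$$T_L\le(q+1)H,\qquad T_B\le(1+1/q)(T_{\rm cut}+d/q).$$
*Hence, for fixed $d$ and $\varepsilon>0$, a number of steps polynomial in $D$ suffices for $T_B\le(1+\varepsilon)T_{\rm cut}$.*

## 8 Concluding Remarks

At fixed degree and accuracy, a topology whose diameter is within a constant of $\log_dN$ approaches its cut bound with a constant number of extra steps. If its diameter is $s$ hops larger, the worst-case number of extra steps is $d^{s}$, up to a factor $O(s)$. A search over unidirectional topologies should therefore evaluate both $G$ and $G^T$, since even an excellent allgather does not guarantee a good reduce-scatter.

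We leave open the logarithmic gaps in Corollary 8, and whether the exponent in Theorem 12 must depend on $\varepsilon$.

## Appendix A: Proofs

We use **Edmonds' theorem** [5] in the following form. Given a multidigraph and a list of roots, with repetitions allowed, there are link-disjoint spanning out-trees with those roots if and only if every proper subset $U$ has $c^+(U)$ at least the number of listed roots in $U$. The trees, and the maximum defining $T_{\rm cut}$, can be computed in polynomial time [2].

For the general upper bounds we construct only allgathers. Their hypotheses are invariant under transposition, so the reduce-scatter claims follow.

### A.1 Seed-and-Relay Schedule

**Proof of Lemma 1.** For a given tree, node and level, exactly one offset gives that node that level. Taking level 0 proves the first claim.

The parent of a non-root node of level $i\ge1$ has level $i-1$. That parent is the root, is a seed, or received the chunk in relay step $i-1$. So the relay is valid and reaches every node.

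In each relay step, a link of $F$ carries exactly one chunk of $F$, of size $w_F/K$. Each of the $K-1$ steps therefore has load at most $\Lambda/K$. ∎

**Proof of Lemma 2.** Fix a BFS out-tree of $G'$ from each source $v$. Over a tree link $(w,u)$, in step $t=\operatorname{dist}_{G'}(v,u)$, send the part of $v$'s shard requested in the subtree of $u$. This serves all requests in $D'$ steps.

Put $j=D'-t$ and $\Delta'=d^{D'}/N$. The subtree has fewer than $2d^j$ nodes, so the part sent has size at most $\min\{1,2d^j/K\}$. A source using $(w,u)$ in step $t$ is at distance $t-1$ to $w$, so there are at most $\min\{d^{t-1},N\}$ such sources. Step $t$ thus contributes at most
$$\min\{\Delta'd^{-j},d\}\cdot\min\{1,2d^j/K\}$$
to $T_B$. We split these terms into three groups.

- Terms with $d^{j+1}\le\Delta'$ are at most $2d^{j+1}/K$, and sum to at most $4\Delta'/K$.
- Terms with $d^j\ge K/2$ are at most $\Delta'd^{-j}$, and sum to at most $4\Delta'/K$.
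- The others have $\Delta'/d<d^j<K/2$. There are at most $2+\max\{0,\log_d(K/\Delta')\}$ of them, each at most $2\Delta'/K$.

The total is at most $\varphi(K/\Delta')$. ∎

**Proof of Theorem 3.** Let $U^*$ attain the cut bound, and put $a=|U^*|$ and $b=c^+(U^*)$. Since $a/b\ge(N-1)/d$ and $a\le N-1$, we have $b\le d$.

Replace every link by $a$ copies, and list every node $b$ times as a root. Edmonds' condition becomes $a\,c^+(U)\ge b|U|$, which holds by the choice of $U^*$. Giving each resulting tree weight $1/b$ yields a packing with $d\Lambda/N\le T_{\rm cut}$.

Apply Lemma 1, and seed by Lemma 2 with $G'=G$. There are $bK\le dK$ equal chunks per shard, and each part of the construction takes polynomial time. ∎

**Proof of Corollary 4.** Take $K=\lceil C\Delta\,\varepsilon^{-1}\log\varepsilon^{-1}\rceil$ for a large absolute constant $C$. Then $\varphi(K/\Delta)\le\varepsilon/2\le\varepsilon T_{\rm cut}$. ∎

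**Proof of Theorem 5.** By Lemma 1, seeding requires one message of size $1/K$ per ordered pair. Scaling down the given schedule proves the first claim.

For the second, consider the walk that stays put with probability $1/2$ and otherwise takes a uniform outgoing link. Its nontrivial eigenvalues lie in $[0,1-\gamma/2]$. After $T_0=\lceil2\gamma^{-1}\ln(2N)\rceil$ steps, every transition probability is therefore at least $1/(2N)$.

Split the message from $v$ to $u$ among the $T_0$-step walks from $v$ to $u$, in proportion to their probabilities. Each walk carries at most $2N$ times its probability. The transition matrix is doubly stochastic, so each link carries at most $2N/(2d)$ per step. Hence $\tau\le T_0$, and $K=\lceil2T_0/\varepsilon\rceil$ suffices. ∎

### A.2 Valve Expansion

**Proof of Lemma 6.** *Size.* We have $m<2d^h$, so $|X|=2dm<4d^{h+1}$. In a uniform word of length $h-1$, the prefix of length $i\le h-2$ is stopping with probability at most $d^{-(h-i)}$. These probabilities sum to at most $1/2$. So at least $d^{h-1}/2$ words of length $h-1$ lie in $\mathcal T$, and $m-1\ge d^{h-1}/2$.

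*Degrees.* A node of $P_j$ receives color $j$ from its parent or an entrance, and each other color by a link of type 4 or 5. A $Q$ node receives each color once, by links of type 2 or 3.

Each $P$ node has $d$ outgoing links of type 1 or 2. The node $Q_0[p]$ has $d-1$ links of type 4 and one link to its parent, replaced by the fast exit if $p=1$. For $i\ne0$, the node $Q_i[p]$ has:

- $d-2$ links of type 4;
- a link to $P_0[p+1]$, replaced by a slow exit if $p=m$;
- a link to its parent, replaced by the link to $P_0[1]$ if $p=1$.

None of these links are loops or parallel.

*Part 1.* Each node has exactly one incoming link of color $c$, so it suffices to exhibit short paths of that color from $P_c[m]$. The node $P_c(x)$ is reached in $|x|$ links. To reach $Q_j(x)$, append copies of the letter $c$ to $x$ until it becomes a leaf $y$. Descend to $P_c(y)$, cross to $Q_j(y)$, and ascend to $Q_j(x)$. This uses at most $2h+1$ links. Each node of $P_j$ with $j\ne c$ is one further link from a node of $Q_c$.

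*Part 2.* Given $x\in\mathcal T$, append zeros until it becomes a leaf $y=x0^r$. We claim that $|x|+2r\le h+1$. This is clear if $r=0$. Otherwise $x0^{r-1}$ is not stopping, so $|x|+2(r-1)\le h-1$.

The path from $P_0[m]$ through $P_0(y)$ and $Q_j(y)$ to $Q_j(x)$ has $|x|+2r+1\le h+2$ links. Every $P$ node has a $Q$ in-neighbor, which gives the bound $h+3$.

Similarly, the path from $P_i(x)$ through $P_i(y)$ and $Q_0(y)$ to $Q_0[1]$ has at most $h+2$ links. Every $Q$ node of position less than $m$ has a $P$ out-neighbor, and one of position $m$ first moves to its parent. This gives the bound $h+4$.

*Part 3.* Links of types 1 and 3 decrease the position. Links of types 4 and 5 increase it by at most 1. The preorder number of a leaf $y$ exceeds its postorder number by exactly $|y|$, the number of its proper ancestors. So links of type 2 increase the position by at most $h$. ∎

**Proof of Theorem 7.** Call the nodes outside $X$ *outer*. Simplicity and regularity follow from Lemma 6. We have $N=d^n+d^{n-1}-1+|X|$ and $|X|<4d^{n-2}\le d^n$, which gives the bounds on $N$.

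*Diameter.* We first show that $W-z$ has diameter at most $n+1$. Given outer nodes $x$ and $y$, concatenate their words with a single letter 2 at the junction. That is, insert a 2 if neither word supplies one there, and identify the two if both do. The windows of length $n$ form a walk from $x$ to $y$ with at most $n+1$ links. Every intermediate window contains the 2 and so differs from $z$.

By Lemma 6(2), routing through $z'$ joins an outer node and a valve node, in either direction, in at most $n+h+6$ links. It joins two valve nodes in at most $2h+9\le n+h+6$ links.

*Connectivity.* For an outer root $v$, Edmonds' theorem gives $d$ link-disjoint spanning out-trees of $W$. They enter $z$ by distinct links. In the tree that uses entrance $c$, replace $z$ by the tree of color $c$, and attach each former child of $z$ through the corresponding exit. This gives $d$ link-disjoint spanning out-trees of $G_{n,h}$ with the following property:

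$(\ast)$ In each tree, the depths of the valve nodes lie among $2h+3$ consecutive integers.

In particular, at least $d$ links enter every nonempty set avoiding $v$. Equally many leave it, so $G_{n,h}$ is $d$-edge-connected.

*Part (a).* Use the trees above for outer roots, and any $d$ link-disjoint spanning out-trees for each valve root. Give each tree weight $1/d$. No tree uses a link into its root, so $\Lambda\le(N-1)/d$. By Lemma 1, the relay takes $K-1$ steps and costs at most 1.

Call a chunk of an outer shard *marked* if it has a seed in $X$. By $(\ast)$, the marked part of each outer shard has size at most $f=(2h+3)/K$. We seed with three concurrent schedules.

1. *Outer shards to outer seeds.* Apply Lemma 2 to $W-z$. This takes $n+1$ steps and costs at most $\varphi(K/d)=O(\log K/K)$.

2. *Marked chunks to all of $X$.* Each outer node first sends its marked part to $z'$ along a shortest path of $W-z$, starting in step 1. The load in step $t\le n+1$ is at most $fd^{t-1}$, so this costs at most $d^2f$. Then $z'$ pipelines all marked data in $K$ parts through entrance 0 and down the tree of color 0. This takes at most $K+2h+2\le4K$ further steps, each of load at most $fN/K$, and so costs at most $4df$.

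3. *Valve shards to all nodes.* Pipeline each valve shard down a BFS tree in $K$ parts. This takes at most $D+K-1\le n+5K$ steps, each of load at most $|X|/K$. The cost is $O(d^{h-n}(1+n/K))$. Since $n/h\le2^{n-h}$, this is $O(d^{h-n}+h/K)$.

As $K\ge h\ge2$, all three schedules finish within $n+5K$ steps. Adding their costs to that of the relay proves (a).

*Part (b).* Pad the schedule with idle steps until it has exactly $n+k$. Put $r=\max\{n-k,0\}$ and $t^*=n+k-r$, so that $t^*\le2k$. Let $\sigma=\sum_{t\le t^*}\ell_t$.

Call an outer node *far* if its distance from the head of every exit is at least $r$. If $r=0$, all outer nodes are far. Otherwise fewer than $2d^r$ outer nodes are not far. In both cases there are at least $(1-\eta)N$ far nodes.

Let $u=Q_0[1]$. For each far node $v$ and each element of its shard, the schedule carries that element from $u$ to $v$ in increasing steps. Since $v$ is far, this walk first leaves $X$ by step $t^*$.

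Cover the steps $1,\dots,t^*$ by $q$ consecutive windows of $\lambda$ steps. One window, say $\{s+1,\dots,s+\lambda\}$, contributes at least $\sigma/q$ to $\sigma$.

By Lemma 6(3), a walk that first leaves $X$ by a slow exit does so at least $\lambda$ steps after its first link. Hence every element of every far shard crosses at least one of the following:

- the fast exit, by step $t^*$;
- one of the other $d-1$ links out of $u$, by step $s$;
- one of the $d-1$ slow exits, after step $s+\lambda$ and by step $t^*$.

The first case carries at most $\sigma$ in total. The last two involve disjoint sets of steps outside the window, so together they carry at most $(d-1)(1-1/q)\sigma$. Thus
$$(1-\eta)N\le\sigma+(d-1)(1-1/q)\sigma=d\sigma\left(1-\frac{1-1/d}{q}\right).$$
Since $T_B\ge d\sigma/N$, part (b) follows. ∎

**Proof of Corollary 8.** The upper bound is Corollary 4. For the lower bound, put $h=\lfloor\log_d\Delta\rfloor-6$, so that $G_{n,h}$ has Moore gap at most $\Delta$. For large $\Delta$ we have $\lambda\ge32$ and $\lambda=\Omega(\Delta/\log\Delta)$.

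Let $k=\lfloor\lambda/(16\varepsilon)\rfloor\ge1/\varepsilon$. Then $2d^{-k}\le\varepsilon/2$, so $\eta\le\varepsilon$ once $n$ is large. Also $q\le1/(8\varepsilon)+1<1/(4\varepsilon)$. By Theorem 7(b), every reduce-scatter with at most $n+k$ steps has
$$T_B>\frac{1-\varepsilon}{1-2\varepsilon}\ge1+\varepsilon>(1+\varepsilon)T_{\rm cut}.$$
Since $D\le n+h+6$, we get $\kappa(\Delta,\varepsilon)\ge k-h-6=\Omega(\lambda/\varepsilon)$. ∎

**Proof of Corollary 9.** Let $C\ge d^3$ be a large constant depending on $d$. For all large $n$, take $G_{n,h}$ with $h=n-\lceil\log_d(C/\varepsilon)\rceil$.

Theorem 7(a) with $K=\lceil Cn/\varepsilon\rceil$ gives $T_L=O(n/\varepsilon)$ and $T_B\le1+\varepsilon/2\le(1+\varepsilon)T_B^*$.

In Theorem 7(b), take $k=\lfloor\lambda/2\rfloor$. Then $q=1$ and $\eta<\varepsilon/d$. So every reduce-scatter with at most $n+k$ steps has $T_B\ge d(1-\eta)>d-\varepsilon$. Finally, $\lambda\ge d^{h-1}/(2h)=\Omega(\varepsilon N/\log N)$. ∎

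**Proof of Proposition 10.** Pipeline every shard down a BFS tree in $K$ parts. A source using link $(w,u)$ in step $t$ is within distance $t-1$ to $w$, so $\ell_t\le\min\{d^t,N\}/K$. The steps $t\le\lfloor\log_dN\rfloor$ have total load at most $2N/K$. Fewer than $K+\log_d\Delta$ steps remain, each of load at most $N/K$. ∎

### A.3 Bidirectional Topologies

**Proof of Lemma 11.** Regard each opposite pair of links as an *edge*, weighted by the sum of its two weights. Rank the edges from heaviest to lightest. Put $\Gamma=4D+1$. For $j\ge0$, let $\mu_j$ be the total weight of the edges with rank in $(\Gamma^j,\Gamma^{j+1}]$. Choose a residue $\theta$ modulo $q$ with
$$\sum_{j\equiv\theta}\mu_j\le y(E)/q .$$
Fix an undirected BFS tree $F_0$ from $r$. Every path in $F_0$ has at most $2D$ edges.

*Claim.* Let $j\ge0$, and let $Z\subseteq V\setminus\{r\}$ have at most $\Gamma^j$ nodes. Then there are a set $Z'\subseteq V\setminus\{r\}$ of at most $\Gamma^{j-q}$ nodes and an edge set $E_j$ of weight at most $\mu_j$ with the following property. Every node of $Z$ is reachable from $Z'\cup\{r\}$ in at most $\Gamma^{q+1}$ hops, using links of $F$ and edges of $E_j$ in either direction.

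To prove the claim, delete from $F_0$ the edges of rank at most $\Gamma^j$. At most $\Gamma^j+1$ components remain. In each, choose as *entry* a node of least depth in $F$.

Consider a component not containing $r$. The $F$-parent of its entry lies in another component, whose entry has smaller depth. Make that component its parent. This organizes the components into a rooted tree.

Within each component, take the $F_0$-paths from its entry to its nodes of $Z$ and to the $F$-parents of its children's entries. Let $E_j$ be the union of these paths. There are at most $2\Gamma^j$ paths, so
$$|E_j|\le4D\,\Gamma^j=\Gamma^{j+1}-\Gamma^j .$$
All edges of $E_j$ have rank greater than $\Gamma^j$. Their total weight is therefore at most $\mu_j$.

Group the non-root components by their depth in the component tree modulo $\Gamma^q$. Let $Z'$ consist of the entries in a smallest of these $\Gamma^q$ groups, which may be empty. Then $|Z'|\le\Gamma^{j-q}$. Every component is at most $\Gamma^q-1$ levels below the root component or a component of that group. Descending one level takes at most $2D+1$ hops, and going from an entry to a node of $Z$ takes at most $2D$. The total is at most $\Gamma^{q+1}$, which proves the claim.

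Now start with $Z=V\setminus\{r\}$ and the least $j\equiv\theta$ such that $\Gamma^j\ge N$. Apply the claim, replace $(Z,j)$ by $(Z',j-q)$, and repeat while $j\ge0$. There are at most $2+\log_2N$ rounds. The final set has size less than 1, so it is empty.

Thus $r$ reaches every node within $H$ hops in the union of $F$ and the sets $E_j$. A BFS out-tree of this union has weight at most $y(F)+\sum_{j\equiv\theta}\mu_j$, and is the required $F'$. ∎

**Proof of Theorem 12.** Fix a spanning out-tree $F$. Consider the finite zero-sum game in which one player chooses a link $e$, and the other chooses a spanning out-tree $F'$ of depth at most $H$ with the same root. The second player pays $\mathbf 1[e\in F']-\mathbf 1[e\in F]$.

By Lemma 11, every distribution on links has a response that pays at most $1/q$. The minimax theorem therefore gives a distribution on the trees $F'$ such that, for every link $e$,
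$$\Pr[e\in F']\le\mathbf 1[e\in F]+1/q .$$

Take the packing from the proof of Theorem 3, of load $\Lambda\le NT_{\rm cut}/d$, and replace each tree by its distribution. The tree weights total $N$, so the new packing has load at most $\Lambda+N/q$.

Pipeline every tree in $K=qH$ parts. This takes at most $(q+1)H$ steps, each of load at most $(\Lambda+N/q)/K$, which gives the stated bounds. The last assertion follows by taking $q=O(d/\varepsilon)$ and using $T_{\rm cut}\ge1/2$ and $\log_2N\le1+D\log_2d$. ∎
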